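# How classical is the all-to-all QSSEP? Logarithmic bounds and a finite-time counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the all-to-all quantum symmetric simple exclusion process, at fixed noise, with its noise average. We allow any state of $M$ fermions on $L$ sites and any measurement at any time. We prove that the mean relative entropy between the two outcome distributions is at most $2\log M+2$, and that the quenched and annealed log-probabilities of every possible outcome differ by $O(\log L)$. We then determine how far this equivalence can be improved. First, an ordinary domain wall at half filling forces both quantities to be of order $\log L$ at every fixed positive time. Second, our entropy bound for individual outcomes is optimal up to an additive constant, if a reference system is allowed and the size and time are free. Finally, we construct a superposition of domain walls whose charge characteristic function differs from the classical one at leading exponential order, for every $t>0$ and every counting angle $0<\phi<\pi$.

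## 1. Introduction

Noisy quantum systems are expected to transport charge classically on large scales. The quantum symmetric simple exclusion process (QSSEP) makes this expectation precise [1]. Its noise average is the classical SSEP, and one asks whether a single realization of the noise already has the classical large deviations. For stationary currents, this typicality has been derived in Refs. [2, 3].

Bernard, Piroli and Scopa addressed finite times in the all-to-all model [4]. By mapping domain-wall melting to a Jacobi process, they found that the quantum and classical full-counting statistics agree in the thermodynamic limit. They asked whether other initial states produce finite-time corrections. McCulloch later obtained typicality on the chain for occupation-diagonal product states, within macroscopic fluctuation theory, and left non-Gaussian states open [5]. Both works start from a determinant formula for the generating function, which requires a Gaussian state.

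Individual probabilities have been studied in fermion sampling [6], mostly for a Haar-random evolution followed by an occupation measurement. In that setting, Lami found their law for Gaussian states [7]. Cao, Tang and Eisert expressed their integer moments, for arbitrary pure inputs, through those of a Slater determinant [8]. This gives polynomial moment bounds at $t=\infty$. Second moments at finite circuit depth were obtained for special inputs in Ref. [9]. We are not aware of earlier polynomial bounds that cover all times and measurements.

Here we answer the question of Ref. [4] about initial states. For probabilities, no state of fixed particle number produces a correction at leading exponential order. The discrepancy is at most logarithmic, and this order cannot be reduced. For the characteristic function $\langle e^{i\phi\hat N_\ell}\rangle$, through which Ref. [4] defines the full-counting statistics, extensive finite-time corrections do occur. Our main tool replaces the Jacobi process by a closed system of $M+1$ linear equations, valid for every state, whose noise is controlled by the Pauli principle.

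*Outline* — Section 2 fixes the notation and Sec. 3 derives the closed system. Sections 4 and 5 contain the upper and lower bounds. The counterexample is given in Sec. 6, and open questions in Sec. 7. Three technical steps are proved in the appendices.

## 2. Setup

### 2.1 The model and the measurement protocol

Let $\{H_a\}$ be an orthonormal basis of the Hermitian $L\times L$ matrices, $L\ge2$. Set $W=L^{-1/2}\sum_aH_a\beta_a$, with independent standard Brownian motions $\beta_a$. The single-particle evolution is
$$dU_t=-i\,dW\,U_t-\tfrac12U_t\,dt,\qquad U_0=1. \tag{1}$$
The law of $U_t$ is invariant under unitary conjugation. We keep the diagonal entries of $W$, so that $dW\,dW=dt$. Their generator commutes with that of (1), so they amount to final random phases and do not affect occupation statistics.

On the $M$-particle space $\Lambda^M=\Lambda^M\mathbb C^L$, $M\geq1$, the evolution is $\mathcal U_t=\Lambda^M(U_t)$. We take any state $\rho$ and any operator $O\ge0$ on $\Lambda^M\otimes\mathcal R$, where $\mathcal R$ is an optional finite-dimensional reference system that does not evolve. Define
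$$p=\operatorname{Tr}(O\,\mathcal U_t\rho\,\mathcal U_t^\dagger),\qquad \bar p=\mathbb E\,p,\qquad Y=p/\bar p,$$
always assuming $t>0$ and $\bar p>0$. If $O$ is a function of the site occupations, $\bar p$ is an expectation in the classical all-to-all SSEP [4].

We measure the discrepancy by $\|Y\|_\theta=(\mathbb E\,Y^\theta)^{1/\theta}$ and by the nonnegative quantities
$$\mathcal I=\mathbb E[Y\log Y],\qquad \Delta=\log\mathbb E\,p-\mathbb E\log p .$$
For a complete measurement with outcomes $x$, the mean relative entropy is
$$\mathcal D=\mathbb E\sum_xp_x\log(p_x/\bar p_x)=\sum_x\bar p_x\,\mathcal I_x. \tag{2}$$
It equals the mutual information between the noise and the outcome.

Decomposing $\rho$ and $O$ into rank-one terms writes $p$ as a finite sum of functions
$$\big|\operatorname{Tr}(\Lambda^M(U)B)\big|^2,\qquad 0\neq B\in\operatorname{End}\Lambda^M, \tag{3}$$
evaluated at $U_t$. Every $B$ can be realized, using a state maximally entangled with $\mathcal R$. If $O$ is a function of the occupations, we can take each $B=|\psi\rangle\langle\eta|$, with $\eta$ a configuration. We put $\sigma=1$ in this case and $\sigma=2$ in general.

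Throughout, $\|\cdot\|$ is the Hilbert–Schmidt norm, $h_M=\sum_{r\le M}1/r$, and $C$ denotes absolute constants.

### 2.2 Calculus on the unitary group

Write $D_HF(U)=\partial_sF(e^{isH}U)|_{s=0}$ and $D_a=D_{H_a}$. The generator and squared gradient are
$$\mathcal G=\frac1{2L}\sum_aD_a^2,\qquad|\nabla F|^2=\frac1L\sum_a(D_aF)^2,$$
and the semigroup is $\mathcal P_sF(U)=\mathbb E\,F(U_sU)$. In this metric $U(L)$ has nonnegative Ricci curvature, and its quotient by global phases has Ricci curvature $1/2$. The reverse Poincaré and Bakry–Émery inequalities [10] therefore give
$$|\nabla\mathcal P_sF|\le s^{-1/2}\sup|F|,\qquad|\nabla\mathcal P_sF|\le e^{-s/4}\,\mathcal P_s|\nabla F|. \tag{4}$$
The second requires $F$ to be invariant under global phases, as (3) is.

## 3. The reduced-matrix hierarchy

### 3.1 Equations of motion

Fix one term (3) and view $\Lambda^M$ inside $(\mathbb C^L)^{\otimes M}$. For $0\le r\le M$, define
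$$\gamma_r(B)=\binom Mr\operatorname{Tr}_{r+1,\dots,M}B,\qquad m_r(U)=\big\|\gamma_r(\Lambda^M(U)B)\big\|^2,$$
and put $m_{M+1}=0$. Then $m_0$ is the function (3), and $m_M=\|B\|^2>0$.

**Lemma 1.** *With $\mu_r=(M-r)(L+1-M+r)/L$,*
$$\mathcal Gm_r=\frac{(r+1)^2}{L}\,m_{r+1}-\mu_rm_r. \tag{5}$$
*Moreover, if $V=\sum_rv_rm_r$ with $v_r\ge0$, then*
$$|\nabla V|^2\le\frac{2\sigma}L\,V\sum_{r=1}^Mr\,v_{r-1}m_r. \tag{6}$$

*Proof.* Let $\hat H$ be the second quantization of a matrix $H$. For $E\in\operatorname{End}\Lambda^{r+1}$, set
$$T_HE=(r+1)\operatorname{Tr}_{r+1}(H_{r+1}E)=\sum_{i,j}H_{ij}\,c_jEc_i^\dagger,$$
where $H_{r+1}$ acts on the last factor. Write $T_a=T_{H_a}$, and write $T$ when $H$ is the identity. Directly from the definitions,
$$\gamma_r(\hat HB)=\hat H\gamma_r(B)+T_H\gamma_{r+1}(B),\qquad T\gamma_{r+1}=(M-r)\gamma_r. \tag{7}$$
The sum $\sum_aH_a\otimes H_a$ is the transposition, which acts as $-1$ on antisymmetric tensors. Together with Parseval's identity, this yields
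$$\sum_a\hat H_a^2\Big|_{\Lambda^r}=r(L+1-r),\quad\sum_a\hat H_aT_aE=-r\,TE,\quad\sum_a\|T_aE\|^2=(r+1)^2\|E\|^2. \tag{8}$$
From now on evaluate $\gamma_r$ at $\Lambda^M(U)B$. Then
$$\begin{aligned}L\,\mathcal Gm_r&=\sum_a\|\hat H_a\gamma_r+T_a\gamma_{r+1}\|^2-M(L+1-M)m_r\\&=(r+1)^2m_{r+1}+\big[r(L+1-r)-2r(M-r)-M(L+1-M)\big]m_r,\end{aligned}$$
which is (5).

For (6) we use the standard estimate for fermionic pair operators, cf. Ref. [11]. The creation operator $\sum_iH_{ij}c_i^\dagger$ has operator norm $|He_j|$, and $\sum_j\|c_jE\|^2=(r+1)\|E\|^2$. Hence
$$\|T_HE\|\le\sum_j\|c_jE\|\,|He_j|\le\sqrt{r+1}\,\|H\|\,\|E\|. \tag{9}$$
For Hermitian $H$, the term $i\hat H\gamma_r$ does not change $m_r$ to first order. Thus
$$|D_Hm_r|\le2\|H\|\sqrt{(r+1)m_rm_{r+1}},$$
and Cauchy–Schwarz gives (6) with $\sigma=2$.

If $B=|\psi\rangle\langle\eta|$, let $P_\eta$ project onto the occupied sites. Unitaries commuting with $P_\eta$ change $|\eta\rangle$ only by a phase. They act on $\Lambda^M(U)B$ by conjugation up to that phase, and so preserve $m_r$. It therefore suffices to consider block off-diagonal $H$. For these, $T_H\gamma_{r+1}=T_{P_\eta H}\gamma_{r+1}$ and $\|P_\eta H\|^2=\|H\|^2/2$, which gives $\sigma=1$. ∎

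By (5), $\mathcal P_\tau m_0=\sum_ra_r(\tau)m_r$, where
$$\dot a_r=\frac{r^2}La_{r-1}-\mu_ra_r,\qquad a_r(0)=\delta_{r0}.$$
Iterating Duhamel's formula gives
$$a_r(\tau)=r!\,(\tau/L)^r\,\Big\langle e^{-\tau\sum_{i=0}^r\mu_ix_i}\Big\rangle>0, \tag{10}$$
where the average is over $x$ uniform on the simplex $x_i\ge0$, $\sum_ix_i=1$.

### 3.2 A dimension-free gradient estimate

**Lemma 2.** *For every finite sum $p$ of functions (3) and every $\tau>0$,*
$$|\nabla\log\mathcal P_\tau p|^2\le4/\tau.$$
*For $\tau\ge1$, the left side is also at most $4e^{-(\tau-1)/2}$.*

*Proof.* By the triangle inequality, one term suffices. We may assume $M\le L/2$, since a minor of $U$ equals $\pm\det U$ times the conjugate of the complementary minor. Then $\mu_r$ decreases with $r$.

In (10), write $x_i=(1-x_r)x_i'$ for $i<r$. The vector $x'$ is uniform on the smaller simplex, and $\sum_{i\le r}\mu_ix_i\le\sum_{i<r}\mu_ix_i'$. Hence $a_r\ge(r\tau/L)a_{r-1}$. Inserting $v_r=a_r$ in (6) proves the first bound. The second follows by applying (4) to $F=\mathcal P_1p$. ∎

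## 4. Upper bounds for arbitrary states

### 4.1 Moments and relative entropy

For $b\geq0$, let $\kappa_r(b)=\prod_{i=1}^r(1+b/i)=\binom{r+b}r$. Note that $\kappa_M(b)\le(eM)^b$.

**Theorem 1.** *For all $L,M,t,\rho,O$ as in Sec. 2.1 and all $\theta\ge1$,*
$$\|Y\|_\theta\le\kappa_M\big(\sigma(\theta-1)\big),\qquad\mathcal I\le\sigma h_M.$$
*In particular, $\mathcal D\le2h_M$ for every measurement, and $\mathcal D\le h_M$ for occupation measurements.*

*Proof.* By Minkowski's inequality, it suffices to prove the moment bound for one term (3). We interpolate along the semigroup, with weights chosen to cancel the Itô term. Put $b=\sigma(\theta-1)$ and
$$V_\tau=\sum_r\kappa_r(b)\,a_r(\tau)\,m_r.$$
This is strictly positive for $\tau>0$, and $V_0=m_0$. Since $\kappa_r-\kappa_{r-1}=b\kappa_{r-1}/r$, Eq. (5) gives
$$(\mathcal G-\partial_\tau)V_\tau=-\frac bL\sum_{r\ge1}r\,\kappa_{r-1}a_{r-1}m_r.$$
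By (6),
$$(\mathcal G-\partial_\tau)V_\tau^\theta=\theta V_\tau^{\theta-1}\Big[(\mathcal G-\partial_\tau)V_\tau+\frac{\theta-1}2\,\frac{|\nabla V_\tau|^2}{V_\tau}\Big]\le0.$$
Thus $\mathbb E\,V_{t-s}(U_s)^\theta$ is nonincreasing in $s$, and $\|p\|_\theta\le V_t(1)\le\kappa_M(b)\,\bar p$. Both sides of the moment bound equal $1$ at $\theta=1$. Differentiating there gives the bound on $\mathcal I$, and (2) gives that on $\mathcal D$. ∎

For comparison, Nelson's hypercontractivity [12] gives the constant $(2\theta-1)^M$ for the square of a general Gaussian polynomial of degree $M$. Antisymmetry replaces exponential growth in $M$ by a power.

### 4.2 Quenched large deviations

Theorem 1 does not prevent $p$ from being typically much smaller than $\bar p$. The next result does.

**Theorem 2.** *For all $L,M,t,\rho,O$ as in Sec. 2.1 and all $x>0$,*
$$\Delta\le12\log L+C,\qquad\mathbb P(Y<x)\le CL^3x^{1/9}.$$

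*Proof.* Apply Itô's formula to the logarithm of the martingale $\mathcal P_{t-s}p(U_s)/\bar p$, for $s<t$. The result is $\mathcal M_s-\frac12\langle\mathcal M\rangle_s$, where $\mathcal M$ is a martingale with
$$d\langle\mathcal M\rangle_s=|\nabla\log\mathcal P_{t-s}p|^2(U_s)\,ds.$$
Let $t_0=\min(t,1)$, $0<\epsilon\le1/2$ and $s_0=t-\epsilon t_0$. Lemma 2 gives the deterministic bound
$$\langle\mathcal M\rangle_{s_0}\le4\log(1/\epsilon)+8. \tag{11}$$

For the remaining interval we use the following estimate, proved in Appendix A:
$$\mathbb P\big(|\nabla\log\mathcal P_\tau p|(U_s)>y\big)\le\frac{CL^3}{y\sqrt{\min(s,1)}}. \tag{12}$$
Integrate it against $2y\,dy$ up to the maximal value $2/\sqrt\tau$. For $s\ge s_0\ge t_0/2$, this bounds the mean squared gradient by $CL^3/\sqrt{\tau t_0}$. Therefore
$$\mathbb E\big[\langle\mathcal M\rangle_t-\langle\mathcal M\rangle_{s_0}\big]\le CL^3\sqrt\epsilon. \tag{13}$$
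So $\mathcal M$ is square integrable up to time $t$, and $\Delta=\frac12\mathbb E\langle\mathcal M\rangle_t$. Taking $\epsilon=L^{-6}$ proves the first claim.

For the second, factor $Y=Y_1Y_2$ into its contributions before and after $s_0$. Equation (11) and the exponential martingale of $-\mathcal M$ give $\mathbb E\,Y_1^{-1}\le e^8\epsilon^{-4}$. Equation (13), with the Chebyshev and Markov inequalities, gives $\mathbb P(Y_2<1/e)\le CL^3\sqrt\epsilon$. Hence
$$\mathbb P(Y<x)\le e^9x\epsilon^{-4}+CL^3\sqrt\epsilon.$$
Choose $\epsilon=x^{2/9}$. If this exceeds $1/2$, the claim is trivial. ∎

As an application, let $p_n$ be the probability of finding charge $n$ in a given subsystem at a given time. Theorem 2, Markov's inequality and a union bound show that, with probability $1-O(L^{-2})$,
$$L^{-54}\,\bar p_n\le p_n\le L^3\,\bar p_n\qquad\text{for all }n. \tag{14}$$
Thus, for any sequence of states of fixed particle number, the quantum charge distribution has the classical rate function whenever the latter exists. This includes its nonconvex parts, which the limiting real generating function does not determine.

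## 5. Lower bounds

### 5.1 The domain wall

Let $L=2\ell$, and let $A=\{1,\dots,\ell\}$ be initially full and its complement empty, as in Ref. [4].

**Theorem 3.** *For this initial state, let $O=|\eta\rangle\langle\eta|$, where $\eta$ has $j$ particles outside $A$ and $0<j<\ell$. For every $t>0$,*
$$\min(\Delta,\mathcal I)\ge\frac12\log\frac{j(\ell-j)}\ell-C.$$
*For the measurement of all occupations, $\mathcal D\ge\frac12\log L-C_t$, where $C_t$ depends only on $t$.*

*Proof.* Almost surely $U_{AA}$ is invertible. Then $p$ is $|\det U_{AA}|^2$ times the squared modulus of a $j\times j$ minor of $U_{A^cA}U_{AA}^{-1}$. Conjugating $U$ by $1\oplus V$, with an independent Haar matrix $V\in U(\ell)$, preserves its law and multiplies $U_{A^cA}U_{AA}^{-1}$ on the left by $V$. A QR decomposition of the $j$ relevant columns gives
$$p\overset{\rm law}=p'\,|\det V_{j\times j}|^2,$$
with independent factors. Both $\Delta$ and $\mathcal I$ are nonnegative and additive over independent factors, so we may discard $p'$.

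The squared $j\times j$ Haar minor is distributed as a product of independent ${\rm Beta}(i,\ell-j)$ variables, $1\le i\le j$ [13]; see also Ref. [7]. By the expansion of the digamma function, the $i$th factor contributes
$$\frac1{2i}-\frac1{2(i+\ell-j)}+O(i^{-2})$$
to either quantity. The sum is $\frac12(h_j+h_{\ell-j}-h_\ell)+O(1)$, which proves the first claim.

In the SSEP, $j$ has mean $\ell(1-e^{-t})/2$ and variance $O(\ell)$ [4, Appendix D]. The second claim follows from (2) and Chebyshev's inequality. ∎

### 5.2 The optimal constant

General states and measurements reach the full coefficient of Theorem 1. Our construction uses a reference system, large $L$ and small $t$.

**Theorem 4.** *Fix $M\ge1$ and $\theta>1$. Taking suprema over $L,t,\rho,O$, with a reference system allowed,*
$$\sup\|Y\|_\theta\ge e^{-4\theta(\theta-1)}\kappa_M(2\theta-2),\qquad 2h_M-4\le\sup\mathcal I\le2h_M.$$

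*Proof.* Let $\xi_1,\xi_2,\dots$ be independent standard real Gaussians, and define
$$\Phi(z)=\exp\sum_{k\ge1}\Big(\frac{\xi_kz^k}{\sqrt k}-\frac{z^{2k}}{2k}\Big)=\sum_{j\geq0}f_jz^j. \tag{15}$$
This is a real analogue of the holomorphic multiplicative chaos of Ref. [14]. Since $\mathbb E\,\Phi(z)\Phi(w)=(1-zw)^{-1}$, the $f_j$ are orthonormal. Appendix B shows that
$$Y_*=\frac{(f_0+\dots+f_M)^2}{M+1}$$
is a limit in law of admissible variables $Y$ with $M$ particles. By Fatou's lemma, it suffices to prove the lower bounds for $Y_*$.

Put $b=2(\theta-1)$ and $\mathcal E=\exp\big(b\sum_{k\le M}\xi_k/\sqrt k-b^2h_M/2\big)$. Tilting by $\mathcal E$ shifts $\xi_k$ by $b/\sqrt k$. Up to order $z^M$, this multiplies $\Phi$ by $(1-z)^{-b}$. Orthonormality and Cauchy–Schwarz give
$$\mathbb E[Y_*\mathcal E]=\frac1{M+1}\sum_{r=0}^M\binom{r+b}r^2\ge\bigg[\frac1{M+1}\binom{M+b+1}M\bigg]^2\ge\frac{\kappa_M(b)^2}{(1+b)^2}.$$
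We also have $\|\mathcal E\|_{\theta/(\theta-1)}=e^{bh_M}$ and $\kappa_M(b)\ge e^{bh_M-b^2}$. Hölder's inequality now gives
$$\|Y_*\|_\theta\ge e^{-b^2-2b}\kappa_M(b),$$
which is the first claim. Differentiating at $\theta=1$ gives $\mathbb E[Y_*\log Y_*]\ge2h_M-4$. ∎

## 6. Finite-time corrections to the full-counting statistics

The bounds above require $O\ge0$. We now show that the equivalence fails for
$$Z(\phi,t)=\langle\Psi|\,\mathcal U_t^\dagger e^{i\phi\hat N_\ell}\,\mathcal U_t|\Psi\rangle,$$
where $\hat N_\ell$ is the charge in $A$. Take $L=2\ell$ with $\ell$ even. Let $|S_n\rangle$ be the configuration occupying the block $S_n=\{n+1,\dots,n+\ell\}$, and choose
$$|\Psi\rangle=\sum_{n=0}^\ell\sqrt{\pi_n}\,|S_n\rangle,\qquad\pi_n=\binom\ell n^2\Big/\binom{2\ell}\ell. \tag{16}$$
This is a filled block whose position is uncertain on the scale $\sqrt L$.

**Theorem 5.** *For the state (16), every $t>0$ and every $0<\phi<\pi$,*
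$$\lim_{\ell\to\infty}\frac1\ell\log|\mathbb EZ|=2\log\cos\frac\phi4,\qquad\liminf_{\ell\to\infty}\frac1\ell\,\mathbb E\log|Z|\ge2\log\cos\frac\phi4+g.$$
*Here $g=-\log(1-u)-2tu^2$ is strictly positive, and $u$ is the unique solution in $(0,1/2)$ of*
$$\frac u{1-u}\,e^{2t(1-2u)}=\varrho,\qquad\varrho=\tan^2\frac\phi4. \tag{17}$$
*For $\phi\le\pi/2$ the correction is transient: $\limsup_\ell\ell^{-1}\mathbb E\log|Z|$ tends to the classical value as $t\to\infty$.*

The classical value relies on an exponentially accurate cancellation between the terms of (16). A fixed realization of the noise spoils that cancellation, although (14) still holds. The proof occupies the rest of this section.

### 6.1 The classical generating function

In the SSEP, $N_\ell$ is an autonomous birth–death chain with stationary law $\pi$ [4]. This is also its initial law in (16). At all times, therefore,
$$\mathbb EZ=\sum_n\pi_ne^{i\phi n}=e^{i\phi\ell/2}\binom{2\ell}\ell^{-1}\int_0^{2\pi}\Big(2\cos\frac\phi2+2\cos\vartheta\Big)^\ell\frac{d\vartheta}{2\pi}.$$
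Laplace's method gives the classical limit.

### 6.2 The quantum generating function

Let $P$ project onto $A$. Put $Q=U_t^\dagger PU_t$, $K=e^{i\phi Q}$ and $k_{nm}=\det K_{S_nS_m}$, so that
$$Z=\sum_{n,m}\sqrt{\pi_n\pi_m}\,k_{nm}.$$
Conjugating $U_t$ by independent uniform diagonal phases preserves its law and replaces $k_{nm}$ by $\bar z_nz_mk_{nm}$. The phases $z_n$ are independent and uniform, because each successive block contains a new site.

By Jensen's formula, the circle average of $\log|q|$, for a Laurent polynomial $q$, is at least the log-modulus of either extreme coefficient. Applying this to $z_{n+1}$ and then to $z_n$ gives
$$\mathbb E\log|Z|\ge\tfrac12\log(\pi_n\pi_{n+1})+\mathbb E\log|k_{n,n+1}|.$$
Take $n=\ell/2$, so that the first term is $O(\log L)$. Appendix C shows that, at fixed $t$ and $\phi$,
$$\mathbb E\log|k_{n,n+1}|\ge\mathbb E\log|k_{nn}|-O(\log L). \tag{18}$$
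It remains to compute the diagonal term.

For any $n$, consider the traceless reflections $R=2P-1$ and $R_t=U_t(2P_{S_n}-1)U_t^\dagger$. Set $w_k=L^{-1}\operatorname{tr}(RR_t)^k$. By the cosine–sine decomposition, $RR_t$ has eigenvalues $e^{\pm i\omega_j}$, where $\lambda_j=\cos^2(\omega_j/2)$ are the eigenvalues of $Q_{S_nS_n}$. Since
$$|1-\lambda_j+e^{i\phi}\lambda_j|=\cos^2(\phi/4)\,|1+\varrho e^{2i\omega_j}|,$$
we obtain the uniformly convergent expansion
$$\frac1\ell\log|k_{nn}|=2\log\cos\frac\phi4+\sum_{k\ge1}\frac{(-1)^{k+1}}k\varrho^kw_{2k}. \tag{19}$$

Every word of odd length in $R,R_t$ is conjugate to one of them, hence traceless. Itô's formula, with $\operatorname{tr}(dW\,E\,dW\,E')=\operatorname{tr}E\operatorname{tr}E'\,dt/L$, then yields
$$dw_k=-k\Big(w_k+\sum_{i=1}^{k-1}w_iw_{k-i}\Big)dt+d\mathcal N_k,\qquad d\langle\mathcal N_k\rangle\le\frac{4k^2}{L^2}\,dt, \tag{20}$$
with martingales $\mathcal N_k$. The drift is that of free unitary Brownian motion, whose relation to pairs of projections is known from Refs. [15, 16]. Let $\bar w_k$ solve (20) without noise, from the same initial data. Doob's inequality and induction on $k$ show that $\sup_{s\le t}|w_k-\bar w_k|$ has $L^2$ norm $O_{k,t}(1/L)$, uniformly in $n$.

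For $n=\ell/2$, the initial moments are $0$ for odd $k$ and $1$ for even $k$. The odd $\bar w_k$ remain zero, and $\chi(z)=\sum_{k\ge1}\bar w_{2k}z^k$ solves
$$\partial_t\chi=-2z\,\partial_z(\chi+\chi^2),\qquad\chi|_{t=0}=\frac z{1-z}.$$
As the moment series of a probability measure on the circle, $\chi$ is analytic in $|z|<1$ with $\operatorname{Re}\chi>-1/2$. The method of characteristics gives
$$z(1+\chi)=\chi\,e^{2t(1+2\chi)}$$
near zero, and hence throughout the disc.

Thus $u=-\chi(-\varrho)$ lies in $(0,1/2)$ and solves (17). The solution is unique, since the logarithm of the left side of (17) is concave on $(0,1/2)$ and runs from $-\infty$ to $0$. The series in (19) therefore converges in mean to
$$\int_0^\varrho u(\varrho')\frac{d\varrho'}{\varrho'}=\int_0^u\Big(\frac1{1-v}-4tv\Big)dv=g.$$
The first integral shows that $g>0$. This proves the lower bound.

### 6.3 The late-time limit

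For $S=S_n$, the ratio $k_{nm}/k_{nn}$ is, up to sign, a minor of $K_{SS}^{-1}K_{SS^c}$. The matrix $K_{SS}$ is normal with spectrum on the chord $[1,e^{i\phi}]$, and $\|Q_{SS^c}\|_{\rm op}\le1/2$. Hence $\|K_{SS}^{-1}K_{SS^c}\|_{\rm op}\le\tan(\phi/2)$. For $\phi\le\pi/2$ this gives
$$|Z|\le(\ell+1)\max_n|k_{nn}|.$$
In (19), the maximum over $n$ of $|w_k-\bar w_k|$ has mean $O_{k,t}(L^{-1/2})$. Induction in (20) shows that $\bar w_k\to0$ as $t\to\infty$, uniformly over initial data bounded by $1$. This completes the proof of Theorem 5. ∎

## 7. Outlook

For states of fixed particle number, the equivalence found in Ref. [4] extends to all outcome probabilities. Its worst-case error is of order $\log L$, and it does not extend to the characteristic function of every state.

Two constants remain undetermined. For occupation measurements at half filling and fixed $t>0$, our bounds place the largest $\mathcal D$ between $\frac12\log L-C_t$ and $\log L+C$. We have also made no attempt to optimize the coefficient $12$ in Theorem 2. Beyond these, a version of Lemma 2 for several copies of $\mathcal U_t$ would give access to Rényi entropies of non-Gaussian states. Our hierarchy uses full antisymmetry and does not cover that case.

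## Appendix A. Proof of Eq. (12)

We average over rank-one perturbations, in the spirit of Wegner's estimate [17]. Let $F=\mathcal P_\tau p$ and $H=vv^\dagger$, with $|v|=1$. Since $e^{i\vartheta\hat H}=1+(e^{i\vartheta}-1)\hat H$,
$$F(e^{i\vartheta H}U)=\alpha+\beta\cos(\vartheta-\vartheta_0),\qquad0\le\beta\le\alpha.$$
Along this circle, $|D_H\log F|\le|\tan((\vartheta-\vartheta_0)/2)|$. It can exceed $y$ only on a set of length at most $4/y$.

Let $q_s$ be the density of $U_s$ with respect to Haar measure. The first inequality of (4) and integration by parts give $\int|D_Hq_s|\le\sqrt{L/s}$. On each circle, $q_s$ is bounded by its mean plus its total variation. Averaging over circles gives
$$\mathbb P\big(|D_H\log F|(U_s)>y\big)\le\frac4y\Big(\frac1{2\pi}+\sqrt{L/s}\Big).$$
Now let $v$ range over the $L^2$ vectors $e_j$, $(e_j+e_k)/\sqrt2$ and $(e_j+ie_k)/\sqrt2$, with $j<k$. Polarization gives $|\nabla\log F|\le3\sqrt L\max_v|D_{vv^\dagger}\log F|$. A union bound proves (12).

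## Appendix B. Construction of the limit $Y_*$

*Step 1: Gaussian minors are limits of amplitudes.* Let $G$ be an $L\times L$ GUE matrix with $\mathbb E|G_{ij}|^2=1$ and $L\ge2M$. For $E\in\operatorname{End}\Lambda^j$, put $F_E(G)=\operatorname{Tr}(E\Lambda^j(G))$. Its derivative in the direction $H$ is $F_{T_HE}$. By (8), its Wick ordering satisfies
$$\mathbb E\,|{:}F_E{:}|^2=j!\,\|E\|^2.$$
Antisymmetry gives $\sum_aT_a^2=-T^2$, so the Laplacian of $F_E$ is $-F_{T^2E}$. In particular, ${:}F_E{:}=F_E$ when $TE=0$.

Let $F$ be any linear combination of minors of size at most $M$ of a fixed $n\times n$ corner of $G$. The Laplacian preserves this class. We can thus write $F=\sum_{j\le M}{:}F_{E_j}{:}$, with $E_j$ supported on the corner and independent of $L$.

The anticommutation relations give $TT^*-T^*T=L-2j$ on $\operatorname{End}\Lambda^j$. Hence $T:\operatorname{End}\Lambda^j\to\operatorname{End}\Lambda^{j-1}$ is onto for $1\le j\le M$. Moreover, the projection $E_j'$ of $E_j$ onto $\ker T$ satisfies
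$$\|E_j-E_j'\|^2\le\frac{\|TE_j\|^2}{L-2j+2}.$$
With $E_0'=E_0$, it follows that $\sum_jF_{E_j'}\to F$ in mean square as $L\to\infty$.

By (7) and surjectivity, choose $B_j\in\operatorname{End}\Lambda^M$ with $\gamma_j(B_j)=E_j'$. Then $\gamma_r(B_j)=0$ for $r<j$. The binomial expansion gives
$$\operatorname{Tr}(\Lambda^M(U_t)B_j)=\sum_{r\ge j}F_{\gamma_r(B_j)}(U_t-1).$$
At fixed $L$, $i\sqrt{L/t}\,(U_t-1)\to G$ in law as $t\to0$. The amplitude for $B=\sum_j(i\sqrt{L/t})^jB_j$ therefore converges in law to $\sum_jF_{E_j'}(G)$.

*Step 2: the choice of minors.* Let $G_n$ be the corner divided by $\sqrt n$, and let $\mathsf T_k$ be the Chebyshev polynomials. Johansson's theorem [18] states that any finitely many of the variables
$$\xi_k^{(n)}=-k^{-1/2}\big[2\operatorname{tr}\mathsf T_k(G_n/2)+n\delta_{k2}\big]$$
converge jointly to independent standard Gaussians. The Chebyshev generating function gives
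$$\sqrt{1-z^2}\,e^{-nz^2/2}\det(1+z^2-zG_n)=\exp\sum_{k\ge1}\Big(\frac{\xi_k^{(n)}z^k}{\sqrt k}-\frac{z^{2k}}{2k}\Big).$$
The sum of the coefficients of $z^0,\dots,z^M$ on the left is a linear combination of minors of size at most $M$. It converges in law to $f_0+\dots+f_M$.

*Step 3: normalization.* A diagonal argument now gives admissible $p^{(k)}\to(M+1)Y_*$ in law. Theorem 1 at $\theta=2$, the Paley–Zygmund inequality and tightness show that $\mathbb E\,p^{(k)}$ is bounded. Theorem 1 then gives uniform integrability. Hence $\mathbb E\,p^{(k)}\to M+1$, and $p^{(k)}/\mathbb E\,p^{(k)}\to Y_*$ in law.

## Appendix C. Proof of Eq. (18)

Suppose a random matrix $E$, with at most $L$ rows and columns, has a law invariant under left and right unitary multiplication. Then each entry satisfies
$$\mathbb E\log|E_{ab}|\ge\mathbb E\log\|E\|-\tfrac32\log L-1. \tag{21}$$
Indeed, $E_{ab}$ has the law of $x^\dagger Ey$ with independent uniform unit vectors $x,y$. In dimension $d$, $\mathbb E\log|x_1|^2=-h_{d-1}$. Apply this to $x$, then to the component of $y$ along the top singular vector, and use $\|E\|_{\rm op}\ge\|E\|/\sqrt L$.

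Let $I=S_n\cap S_{n+1}$, $a=n+1\in A$ and $b=n+\ell+1\notin A$. Define
$$N=(K^{-1})_{I^cI^c}=1+(e^{-i\phi}-1)Q_{I^cI^c},\qquad\Sigma=N^{-1}.$$
Both matrices are normal, with $\|N\|_{\rm op}\le1$ and $\|\Sigma\|_{\rm op}\le1/\cos(\phi/2)$. Since $\Sigma$ is the Schur complement of $K_{II}$,
$$k_{nn}=\det K_{II}\;\Sigma_{aa},\qquad k_{n,n+1}=\pm\det K_{II}\;\Sigma_{ab}.$$
It therefore suffices to show that $\mathbb E\log|\Sigma_{ab}|\ge-O(\log L)$.

Split $I^c$ into its parts in $A$ and $A^c$, labelled $1$ and $2$. Normality gives $\|\Sigma_{12}\|=\|\Sigma_{21}\|$. From $[N,P]=-N[\Sigma,P]N$ we then obtain
$$\|\Sigma_{12}\|\ge\|N_{12}\|\ge2\sin(\phi/2)\,|Q_{ab}|.$$
By conjugation invariance of $U_t$, Eq. (21) applies to both $\Sigma_{12}$ and $Q_{AA^c}$. Hence
$$\mathbb E\log|\Sigma_{ab}|\ge\mathbb E\log\|Q_{AA^c}\|-O(\log L).$$

Finally, with $J=Q_{AA}$, the arithmetic–geometric mean inequality gives
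$$\|Q_{AA^c}\|^2=\operatorname{tr}J(1-J)\ge\ell\,[\det J\,\det(1-J)]^{1/\ell}.$$
The two determinants are the probabilities that an ordinary domain wall is found entirely in $A$ or entirely in $A^c$. Each has the form (3) with $\|B\|=1$. By (10), each mean is at least
$$a_\ell(t)\ge\ell!\,(t/L)^\ell e^{-\mu_0t}\ge e^{-C_tL}.$$
Theorem 2 then bounds both expected logarithms below by $-O_t(L)$. So $\mathbb E\log\|Q_{AA^c}\|\ge-O_t(1)$, which proves (18).
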